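\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[a4paper]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Tor}{\mathbb{T}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Topt}{T_{\mathrm{opt}}}
\newcommand{\Tunif}{T_{\mathrm{unif}}}
\newcommand{\cv}{\circledast}
\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diag}{diag}

\title{A sharp bound on the null control time of one-dimensional $2\times2$ hyperbolic cascade systems with polynomial coupling}
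\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hu and Olive proved that a $2\times2$ linear hyperbolic system with one boundary control and no boundary reflection has minimal null control time $\max\{T_2,T_1+L\}$, where $T_1,T_2$ are the crossing times and $L$ depends on the support of the coupling. For cascade systems, we determine how far this time can be lowered by polynomial couplings of degree $d$ with the same linear part. Local null controllability, with bounded controls and Lipschitz data for the controlled component, requires $T\geq\max\{T_2,T_1+L/d\}$. Conversely, for each $T\geq T_2$ with $T>T_1+L/d$, it holds for a suitable choice of the higher-order coefficients. The lower bound rests on the Titchmarsh convolution theorem, and the controls are built by convex integration.
\end{abstract}

\noindent\textbf{AMS Subject Classifications.} 35L60, 93B05, 93C10, 45D05

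\section{Introduction and main results}

\subsection{Problem description}

We study the time needed to steer to zero the semilinear cascade system
\begin{equation}\label{syst}
\begin{dcases}
\partial_t y_1+\lambda_1(x)\partial_x y_1=0,\\
\partial_t y_2+\lambda_2(x)\partial_x y_2=c_1(x)y_1+c_2(x)y_1^2+\dots+c_d(x)y_1^d,\\
y_1(t,1)=u(t),\qquad y_2(t,0)=0,\\
y_1(0,x)=y_1^0(x),\qquad y_2(0,x)=y_2^0(x),
\end{dcases}
\quad t\in(0,T),\ x\in(0,1).
\end{equation}
The speeds $\lambda_1,\lambda_2\in C^{0,1}([0,1])$ satisfy $\lambda_1<0<\lambda_2$ on $[0,1]$, the coefficients $c_k$ belong to $L^\infty(0,1)$, and $u$ is a real scalar control. For bounded data and controls, integration along the characteristics gives a unique bounded solution (see Section~\ref{sect red}).

\begin{definition}\label{def LNC}
The system \eqref{syst} is \textbf{locally null controllable in time $T$} if, for every $r>0$, there is $\varepsilon>0$ with the following property: whenever $\norm{y_1^0}_{C^{0,1}}\leq\varepsilon$ and $\norm{y_2^0}_{L^\infty}\leq\varepsilon$, some control with $\norm{u}_{L^\infty(0,T)}\leq r$ gives
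\begin{equation}\label{final}
y_1(T,\cdot)=y_2(T,\cdot)=0.
\end{equation}
\end{definition}

Our notation is based on \cite{HO21}. Put
\[
\phi_i(x)=\int_0^x\frac{d\xi}{|\lambda_i(\xi)|},\qquad \phi=\phi_1+\phi_2,\qquad T_i=\phi_i(1),
\]
and $\Topt=\max\{T_1,T_2\}$, $\Tunif=T_1+T_2$. For a function $f$ on $(0,s)$, let $\ell_s(f)$ be the largest $\ell\in[0,s]$ such that $f=0$ a.e.\ in $(0,\ell)$. Finally, set
\begin{equation}\label{def L}
x_\Lambda=\phi^{-1}(T_2),\qquad L=T_2-\phi\big(\ell_{x_\Lambda}(c_1)\big)\in[0,T_2].
\end{equation}
By the main theorem of \cite{HO21}, the linearization of \eqref{syst} at zero is null controllable (in $L^2$) in time $T$ exactly when
\begin{equation}\label{lin time}
T\geq\max\{T_2,\ T_1+L\}.
\end{equation}
We ask how much of this lower bound survives for \eqref{syst}, in an arbitrarily small neighborhood of zero. Since $T\geq\Topt$ remains necessary (Lemma~\ref{lem red}), the question only arises when $L>0$. \emph{We assume $L>0$ throughout.}

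\subsection{Literature}

The search for the minimal control time of linear hyperbolic systems goes back to Russell \cite{Rus78}, and it was revived by Coron and Nguyen \cite{CN19,CN21}. The work closest to ours is \cite{HO21}. There, Hu and Olive obtained \eqref{lin time} for $2\times2$ systems with an arbitrary linear internal coupling, by reducing the problem to a convolution equation and applying the theorem of Titchmarsh \cite{Tit26}. Several classes of larger systems have been treated since \cite{HO22,HO25,HO26a,HOX26}, and \cite{HO26b} surveys the present state of the subject. These results concern linear systems.

For quasilinear systems, sufficient control times are given in \cite{Li10,Hu15,CN20}. They are computed from the linearized system. It is also well known that a nonlinearity can restore a controllability that the linearization lacks, through the return method or a power series expansion \cite{Cor07,CC04}. Examples are hyperbolic systems with a vanishing speed \cite{CGW09} and parabolic systems with a cubic coupling \cite{CGR10}. Our situation differs in that the linearization is null controllable, and only the time is at stake. We know of no earlier result on the effect of nonlinear terms on the coupling-dependent time \eqref{lin time}.

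Our method borrows two classical ideas. The first is the relaxation of controls, in which the values of a nonlinearity are replaced by their convex hull \cite{War72}. The second is convex integration \cite{Nas54,Gro86,Spr98}, in the form of a linear equation coupled with a pointwise constraint \cite{Tar79,DS09}. The new ingredient is the construction of convolution operators that are controllable in a short time and whose null space contains all the oscillations that convex integration requires.

\subsection{Main results and comments}

We call \emph{smooth case} the situation where $\lambda_1,\lambda_2,c_1\in C^\infty([0,1])$ and $c_1$ vanishes to infinite order at $x=0$. Our main result says that a coupling of degree $d$ can divide $L$ by any factor smaller than $d$, and by no factor larger than $d$.

\begin{theorem}\label{main thm}
Fix $\lambda_1,\lambda_2,c_1$ with $L>0$, an integer $d\geq2$ and $T>0$.
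\begin{enumerate}[(i)]
\item\label{item low}
Let $c_2,\dots,c_d\in L^\infty(0,1)$, and let $\nu\leq d$ be the number of nonzero functions among $c_1,\dots,c_d$. If \eqref{syst} is locally null controllable in time $T$, then
\[
T\geq\max\Big\{T_2,\ T_1+\frac L\nu\Big\}\geq\max\Big\{T_2,\ T_1+\frac Ld\Big\}.
\]
\item\label{item up}
If $T\geq T_2$ and $T>T_1+L/d$, there exist $c_2,\dots,c_d\in L^\infty(0,1)$, depending on $T$, such that \eqref{syst} is locally null controllable in time $T$, with controls satisfying
\[
\norm{u}_{L^\infty}\leq C\norm{y_1^0}_{C^{0,1}}^{1/d}.
\]
In the smooth case, $c_2,\dots,c_d$ can be taken in $C^\infty([0,1])$.
\end{enumerate}
\end{theorem}

\begin{example}
Take $\lambda_2=-\lambda_1=1$ and $c_1(x)=e^{-1/x}$, an example singled out in \cite{HO21}. The linear system has minimal time $2$. For each $T>3/2$, there is $c_2\in C^\infty([0,1])$ such that the coupling $e^{-1/x}y_1+c_2(x)y_1^2$ gives local null controllability in time $T$. No bounded $c_2$ does so for $T<3/2$. For degree $d$ the threshold is $1+1/d$.
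\end{example}

\begin{remark}
If $T_2>T_1$ and $d>L/(T_2-T_1)$, item \ref{item up} applies with $T=\Topt$. In all cases the threshold tends to $\Topt$ as $d\to\infty$. Thus $\Topt$ is the best lower bound that holds for all polynomial couplings with a given linear part.
\end{remark}

In Definition~\ref{def LNC} the datum $y_1^0$ is more regular than the control. This does not help the linear system, as item \ref{item low} with $\nu=1$ shows. Moreover, at the price of a higher degree, data and controls can be taken in the same class, and the data can be large.

\begin{theorem}\label{thm cont}
Fix $\lambda_1,\lambda_2,c_1$ with $L>0$ and an integer $m\geq2$. Let $T\geq T_2$ and $T>T_1+L/m$. There exist $c_3,c_5,\dots,c_{4m-1}\in L^\infty(0,1)$, depending on $T$, such that \eqref{syst}, with $d=4m-1$ and no even powers, has the following property. For all $y_1^0\in C^0([0,1])$ and $y_2^0\in L^\infty(0,1)$, some $u\in C^0([0,T])$ with $u(0)=y_1^0(1)$ gives \eqref{final}. One can choose $u$ so that $\norm{u}_{L^\infty}\to0$ as $\norm{y_1^0}_{L^\infty}\to0$. In the smooth case, the coefficients can be taken in $C^\infty([0,1])$.
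\end{theorem}

\begin{remark}
Informally, the control must cancel a signal of duration $L$, and it is free only during a time $T-T_1$. If $u,u^2,\dots,u^d$ were independent controls, one would expect the condition $d(T-T_1)\geq L$. The difficult part of Theorem~\ref{main thm} is item \ref{item up}: for suitable coefficients, the $d$ powers of one function do as well as $d$ independent functions. Proposition~\ref{prop rigid} below shows that some restriction on the coefficients is needed, and that the controls cannot obey a linear bound.
\end{remark}

Section~\ref{sect red} turns the control problem into a nonlinear convolution equation, and Section~\ref{sect low} proves the lower bound. Section~\ref{sect rel} shows how to pass from a relaxed linear equation to the nonlinear one. The coefficients are constructed in Sections~\ref{sect up} and~\ref{sect cont}. Section~\ref{sect ext} contains complements and open questions.

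\section{Reduction to a convolution equation}\label{sect red}

Set $X=\Tunif$ and $H=T-T_1$. Define $\beta_k\in L^\infty(0,X)$ by
\begin{equation}\label{def beta}
\beta_k(\phi(x))=\frac{-\lambda_1(x)}{\lambda_2(x)-\lambda_1(x)}\,c_k(x).
\end{equation}
Choosing $c_k$ amounts to choosing $\beta_k$, and \eqref{def L} reads
\begin{equation}\label{ell beta}
\ell_{T_2}(\beta_1)=T_2-L.
\end{equation}
Unless stated otherwise, functions are extended by zero outside their interval of definition, and $\norm{\cdot}_\infty$ is the norm of $L^\infty(0,X)$. In the smooth case, $\beta_1$ is $C^\infty$ on $(-\infty,X]$. We write $\alpha^k$ for pointwise powers and $\mu^{*k}$ for convolution powers. For two vectors of functions or measures on $[0,\infty)$, we put
\[
\beta\cv w=\sum_k\beta_k*w_k .
\]

The next lemma follows the computation of \cite[Section 3]{HO21}.

\begin{lemma}\label{lem red}
Local null controllability in time $T$ implies $T\geq\Topt$. If $T\geq\Topt$, then \eqref{final} holds if, and only if, $u=0$ in $(H,T)$ and
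\begin{equation}\label{conv eq}
\sum_{k=1}^d\beta_k*\alpha^k=0\quad\text{in }(0,T_2),
\end{equation}
where
\[
\alpha(\sigma)=
\begin{dcases}
u(H-\sigma)&\text{if }0<\sigma<H,\\
\alpha_0(\sigma):=y_1^0\big(\phi_1^{-1}(T-\sigma)\big)&\text{if }H<\sigma<T.
\end{dcases}
\]
\end{lemma}

\begin{proof}
We have $y_1(t,x)=Y(t+\phi_1(x))$, where $Y=y_1^0\circ\phi_1^{-1}$ in $(0,T_1)$ and $Y=u(\cdot-T_1)$ in $(T_1,T_1+T)$. Put $\tau=\phi_2(x)$ and $x_0=\phi_2^{-1}((\tau-T)_+)$. Integrating the second equation along its characteristic, with $s=\phi(\xi)$ as variable, we get
\[
y_2(T,x)=\mathbf 1_{\{\tau>T\}}\,y_2^0(x_0)+\sum_{k=1}^d\int_{\phi(x_0)}^{\phi(x)}\beta_k(s)\,Y(T-\tau+s)^k\,ds .
\]
If $T<T_1$, a part of $y_1(T,\cdot)$ is determined by $y_1^0$ alone. The sum above is continuous in $x$, by continuity of translations in $L^1$. Hence, if $T<T_2$, it cannot cancel a jump of $y_2^0$ located in $(0,\phi_2^{-1}(T_2-T))$. This proves the first claim.

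Let $T\geq\Topt$. Then $y_1(T,\cdot)=0$ means that $Y=0$ in $(T,T+T_1)$, that is, $u=0$ in $(H,T)$. In that case the integrands vanish for $s>\tau$. Since $\alpha=Y(T-\cdot)$, we obtain $y_2(T,x)=\sum_k(\beta_k*\alpha^k)(\tau)$.
\end{proof}

\section{Proof of the lower bound}\label{sect low}

We use the following form of \cite[Theorem VII]{Tit26}.

\begin{theorem}[Titchmarsh]\label{TT}
If $f,g\in L^1(0,s)$ and $f*g=0$ a.e.\ in $(0,s)$, then $\ell_s(f)+\ell_s(g)\geq s$.
\end{theorem}

It does not apply to \eqref{conv eq} directly. We apply it to a determinant formed from several controlled trajectories.

\begin{proof}[Proof of Theorem~\ref{main thm}, item \ref{item low}]
~
\begin{enumerate}[1)]
\item
By Lemma~\ref{lem red}, $T\geq\Topt$. Suppose that $\nu H<L$, and choose $\eta\in(0,T_1)$ with $\nu(H+\eta)<L$. Let $\mathcal I$ be the set of the $\nu$ indices $k$ with $c_k\neq0$. It contains $1$, because $L>0$.

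Let $\alpha_0$ be a Lipschitz function that is positive in $(H,H+\eta)$ and zero elsewhere. Take distinct small numbers $\varepsilon_1,\dots,\varepsilon_\nu>0$. By assumption, \eqref{conv eq} has bounded solutions $\alpha_1,\dots,\alpha_\nu$ with $\alpha_j=\varepsilon_j\alpha_0$ in $(H,\infty)$.

The matrix $(\varepsilon_j^k)_{1\leq j\leq\nu,\,k\in\mathcal I}$ is invertible, by Descartes' rule of signs. Linear combinations of the vectors $(\alpha_j^k)_{k\in\mathcal I}$ therefore give a matrix $(U_{kl})_{k,l\in\mathcal I}$ of bounded functions such that
\begin{equation}\label{eq U}
\sum_{k\in\mathcal I}\beta_k*U_{kl}=0\quad\text{in }(0,T_2),\qquad l\in\mathcal I,
\end{equation}
and such that, in $(H,\infty)$, we have $U_{kk}=\alpha_0^k$ and $U_{kl}=0$ for $k\neq l$.

\item
Let $D$ be the determinant of $U$ for the convolution product. Split each diagonal entry into $\alpha_0^k$ and a function supported in $[0,H]$, and expand $D$. One term is the convolution of all the $\alpha_0^k$, $k\in\mathcal I$, which is positive in $(\nu H,\nu(H+\eta))$. Every other term has a factor supported in $[0,H]$, so it vanishes beyond $\nu(H+\eta)-\eta$. Hence $D>0$ in $(\nu(H+\eta)-\eta,\nu(H+\eta))$, and $\ell_{T_2}(D)<L$.

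On the other hand, multiplying \eqref{eq U} by the adjugate matrix of $U$ gives $\beta_1*D=0$ in $(0,T_2)$. Theorem~\ref{TT} and \eqref{ell beta} yield $\ell_{T_2}(D)\geq L$, a contradiction.\qedhere
\end{enumerate}
\end{proof}

\section{Study of the relaxed equation}\label{sect rel}

Let $m\geq2$ be an integer, and assume $T\geq T_2$ and $H>L/m$. We fix
\[
h=\frac Lm,\qquad h<h'<\min\{H,\ h+T_1\},\qquad J=(0,h').
\]
Let $1=k_1<\dots<k_\nu$ be the exponents allowed in the coupling, and put
\[
\Phi(z)=(z^{k_1},\dots,z^{k_\nu}),\qquad \beta=(\beta_{k_1},\dots,\beta_{k_\nu}).
\]
We say that $w\in L^\infty(0,X)^\nu$ is \emph{null} if $\beta\cv w=0$ in $(0,T_2)$. Null functions form a vector space that is stable under translations to the right.

When $y_1^0$ is continuous, we extend $\alpha_0$ to the continuous function that is zero on $[0,h']$, affine on $[h',H]$ and constant on $[T,\infty)$. We look for a solution of \eqref{conv eq} of the form $\alpha=\alpha_c+\alpha_0$, where $\alpha_c$ vanishes outside $J$. Then \eqref{conv eq} becomes
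\begin{equation}\label{goal}
\Phi(\alpha_c)+\Phi(\alpha_0)\ \text{ is null.}
\end{equation}
The \emph{relaxed equation} is obtained by replacing $\Phi(\alpha_c)$ with an arbitrary bounded $w:J\to\R^\nu$.

\subsection{Convex integration}

For $p<q$, let $\Omega(p,q)$ be the interior of $\conv\Phi([p,q])$. A point $w$ belongs to $\Omega(p,q)$ exactly when its \emph{margin}
\[
\mathfrak m(w,p,q)=\min_{|\xi|=1}\Big(\max_{z\in[p,q]}\langle\xi,\Phi(z)\rangle-\langle\xi,w\rangle\Big)
\]
is positive. The margin is continuous, and it is $1$-Lipschitz in $w$. Since $\langle\xi,\Phi\rangle$ is a nonconstant polynomial for $\xi\neq0$, we have
\begin{equation}\label{mean}
\Phi_\varepsilon(z):=\frac1{2\varepsilon}\int_{z-\varepsilon}^{z+\varepsilon}\Phi\ \in\ \Omega(z-\varepsilon,z+\varepsilon).
\end{equation}
Also, $\Omega(-r,r)=D_r\Omega(-1,1)$ with $D_r=\diag(r^{k_1},\dots,r^{k_\nu})$. Let $\Tor=\R/2\pi\mathbb Z$.

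\begin{definition}
The vector $\beta$ has the \textbf{oscillation property} if the following holds. Let $I\subset J$ be a compact interval of length less than $h$. Let $g:J\times\Tor\to\R^\nu$ be continuous, zero outside $I\times\Tor$, and of mean zero in its second variable. Then there is a compact set $I'\subset J$ such that, for every $\eta>0$, one can find a continuous null function $v$ supported in $I'$ and a continuous $\vartheta:J\to\R$ with
\[
|v(\sigma)-g(\sigma,\vartheta(\sigma))|\leq\eta,\qquad\sigma\in J.
\]
\end{definition}

\begin{proposition}\label{prop CI}
Assume that $\beta$ has the oscillation property. Let $r:J\to(0,\infty)$ be continuous and bounded, and let $w\in C^0(J)^\nu$ satisfy $w(\sigma)\in\Omega(-r(\sigma),r(\sigma))$ for all $\sigma\in J$. Then there is $\alpha_c\in C^0(J)$ with $|\alpha_c|\leq r$ such that $\Phi(\alpha_c)-w$ is null.
\end{proposition}

\begin{proof}
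Call a triple $(w,p,q)$ of continuous functions on $J$ \emph{admissible} if $-r\leq p<q\leq r$ and $w\in\Omega(p,q)$ everywhere. Steps 1 and 2 prove the following claim.

\smallskip
\emph{Let $(w,p,q)$ be admissible, let $I_0\subset J$ be a compact interval of length less than $h$, and let $\varepsilon_0>0$. There is an admissible triple $(\hat w,\hat p,\hat q)$ such that $\hat w-w$ is null, $p\leq\hat p<\hat q\leq q$, and $\hat q-\hat p\leq\varepsilon_0$ on $I_0$.}

\begin{enumerate}[1)]
\item
We first build a family of loops, as is usual in convex integration \cite{Gro86,Spr98}. Let $I\subset J$ be a compact interval of length less than $h$ that contains $I_0$ in its interior. The margin of $(w,p,q)$ has a positive minimum on $I$. Comparing support functions, we see that for a small $\varepsilon\in(0,\varepsilon_0/2)$ we have
\[
q-p>2\varepsilon,\qquad w\in\conv\Phi_\varepsilon([p+\varepsilon,q-\varepsilon])\qquad\text{on }I.
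\]
By \eqref{mean}, there is $\eta>0$ with $\mathfrak m(\Phi_\varepsilon(z),z-\varepsilon,z+\varepsilon)>\eta$ for all $|z|\leq\sup r$.

Let $a_\sigma$ be the increasing affine map from $[0,1]$ onto $[p(\sigma)+\varepsilon,q(\sigma)-\varepsilon]$. For each point of $I$, there is a positive continuous probability density $f$ on $[0,1]$ such that
\[
\Big|\int_0^1\Phi_\varepsilon(a_\sigma(t))f(t)\,dt-w(\sigma)\Big|<\eta
\]
at this point, and hence nearby. A partition of unity gives positive densities $f(\sigma,\cdot)$, jointly continuous on $I\times[0,1]$, that satisfy this inequality on all of $I$. Let $t(\sigma,\cdot)$ be the inverse of the distribution function of $f(\sigma,\cdot)$, and put $z(\sigma,\theta)=a_\sigma(t(\sigma,|\theta|/\pi))$ for $|\theta|\leq\pi$. Then $z$ is continuous on $I\times\Tor$, and
\[
\bar w(\sigma):=\frac1{2\pi}\int_{\Tor}\Phi_\varepsilon(z(\sigma,\theta))\,d\theta
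\qquad\text{satisfies}\qquad|\bar w-w|<\eta\ \text{ on }I.
\]
By the choice of $\eta$,
\begin{equation}\label{loop}
\Phi_\varepsilon(z)+w-\bar w\in\Omega(z-\varepsilon,z+\varepsilon)\subset\Omega(p,q)\qquad\text{on }I\times\Tor.
\end{equation}

\item
Take continuous $\kappa_1,\kappa_2:J\to[0,1]$, supported in the interior of $I$, with $\kappa_2=1$ on $I_0$ and $\kappa_1=1$ on the support of $\kappa_2$. On $J\times\Tor$, define
\[
g=\kappa_1\big(\Phi_\varepsilon(z)-\bar w\big),\qquad
\tilde p=(1-\kappa_2)p+\kappa_2(z-\varepsilon),\qquad
\tilde q=(1-\kappa_2)q+\kappa_2(z+\varepsilon).
\]
We have $w+g\in\Omega(\tilde p,\tilde q)$ everywhere. Where $\kappa_2>0$, this follows from \eqref{loop} and from $[z-\varepsilon,z+\varepsilon]\subset[\tilde p,\tilde q]$. Where $\kappa_2=0$, it follows from \eqref{loop} and the convexity of $\Omega(p,q)$.

The oscillation property applies to $g$ and provides a compact set $I'$. The margin of $(w+g,\tilde p,\tilde q)$ has a positive minimum on $(I\cup I')\times\Tor$. Choose $v$ and $\vartheta$ with an error smaller than this minimum. Outside $I\cup I'$, both $v$ and $g$ vanish. So the triple $\big(w+v,\tilde p(\cdot,\vartheta),\tilde q(\cdot,\vartheta)\big)$ proves the claim.

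\item
Take a sequence of compact intervals in $J$, of length less than $h$, whose interiors cover $J$ and in which each interval occurs infinitely often. Starting from $(w,-r,r)$, apply the claim at step $n$ to the $n$-th interval, with $\varepsilon_0=1/n$. We obtain admissible triples $(w_n,p_n,q_n)$ such that $w_n-w$ is null, the intervals $[p_n,q_n]$ are nested, and $q_n-p_n\to0$ locally uniformly.

The common limit $\alpha_c$ of $p_n$ and $q_n$ is continuous, and $|\alpha_c|\leq r$. Since $w_n\in\conv\Phi([p_n,q_n])$, the functions $w_n$ are uniformly bounded and converge pointwise to $\Phi(\alpha_c)$. By dominated convergence, $\Phi(\alpha_c)-w$ is null.\qedhere
\end{enumerate}
\end{proof}

\subsection{Three lemmas}

The first lemma cuts a function on $[0,L]$ into $m$ pieces that fit in $J$. Let $\delta_s$ be the Dirac mass at $s$. For $w=(w_1,\dots,w_m)$, put
\[
Ew=\sum_{k=1}^m\delta_{(k-1)h}*w_k .
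\]
Fix $0<\sigma_0<\min\{h,(h'-h)/2\}$, and let $J_0=[\sigma_0,h'-\sigma_0]$.

\begin{lemma}\label{lem split}
There are continuous functions $\psi_1,\dots,\psi_m$ on $[0,\infty)$, supported in $[0,X)$, such that the operator
\[
(SF)_k(\sigma)=(\psi_kF)(\sigma+(k-1)h),\qquad\sigma\geq0,\quad F\in L^2(0,X),
\]
satisfies $ESF=F$ on $[0,L]$, $SF=(F,0,\dots,0)$ on $[0,\sigma_0]$, and $SF=0$ on $[h'-\sigma_0,\infty)$.
\end{lemma}

\begin{proof}
The intervals $[0,h'-\sigma_0)$ and $(k-1)h+(\sigma_0,h'-\sigma_0)$, $2\leq k\leq m$, cover $[0,L]$ and lie in $[0,X)$. Take $\psi_k$ supported in the $k$-th interval, with $\sum_k\psi_k=1$ on $[0,L]$.
\end{proof}

The second lemma separates frequencies. A \emph{profile} is a finite sum
\[
g(\sigma,\theta)=\sum_{0<|j|\leq j_0}\chi_j(\sigma)e^{ij\theta},\qquad\chi_{-j}=\overline{\chi_j},
\]
with bounded scalar or vector coefficients. We write $g[N](\sigma)=g(\sigma,N\sigma)$.

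\begin{lemma}\label{lem osc}
Let $g,\tilde g$ be scalar profiles with coefficients $\chi_j,\tilde\chi_j$. As $N\to\infty$:
\begin{enumerate}[(i)]
\item $\norm{g[N]*f}_\infty\to0$, uniformly for $f$ in any compact subset of $L^2(0,X)$;
\item $\big\|g[N]*\tilde g[N]-\sum_j(\chi_j*\tilde\chi_j)e^{ijN\cdot}\big\|_\infty\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The quantity $\norm{(\chi e^{\pm iN\cdot})*f}_\infty$ is at most $\norm{\chi}_{L^2}\norm{f}_{L^2}$. It is $O(1/N)$ for $\chi,f\in C_c^1(0,X)$, by an integration by parts. Density gives (i). In (ii), the term with indices $j\neq j'$ has modulus $|(\chi_je^{i(j-j')N\cdot})*\tilde\chi_{j'}|$, which tends to zero for the same reason.
\end{proof}

The third lemma will let us add large perturbations without losing invertibility.

\begin{lemma}\label{lem HS}
For all $\Gamma,M_*>0$ there is a constant $C(\Gamma,M_*)$ with the following property. For every operator $K$ on $L^2(0,X)$ of Hilbert--Schmidt norm at most $\Gamma$, there is $M\in[M_*,2M_*]$ such that $\Id+MK$ is invertible and $\norm{(\Id+MK)^{-1}}\leq C(\Gamma,M_*)$.
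\end{lemma}

\begin{proof}
We use the following facts from \cite[Section XI.6]{DS63}. The regularized determinant $\Delta(M)=\det_2(\Id+MK)$ is entire, with $\Delta(0)=1$ and $|\Delta(M)|\leq e^{\Gamma^2|M|^2/2}$. When $\Delta(M)\neq0$, the operator $\Id+MK$ is invertible and satisfies Carleman's inequality
\[
|\Delta(M)|\,\norm{(\Id+MK)^{-1}}\leq e^{(1+\Gamma^2|M|^2)/2}.
\]
By Montel's theorem, the entire functions with this value at $0$ and this growth bound form a compact family. None of them vanishes identically on $[M_*,2M_*]$. Hence $\max_{[M_*,2M_*]}|\Delta|$ has a positive lower bound that depends only on $\Gamma$ and $M_*$.
\end{proof}

\section{Proof of the sharpness of the bound}\label{sect up}

Here we use Section~\ref{sect rel} with $m=\nu=d$ and $\Phi(z)=(z,z^2,\dots,z^d)$. We define $\beta$ through $d-1$ linear relations between its components. Into the last relation we insert a dense family of profiles, at faster and faster frequencies.

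\begin{proof}[Proof of Theorem~\ref{main thm}, item \ref{item up}]
~
\begin{enumerate}[1)]
\item
\emph{The relations.}
Let $e_1,\dots,e_d$ be the canonical basis of $\R^d$. For a number $\kappa>0$ to be fixed in step 2, put
\[
\mu=\delta_0+\delta_h+\kappa\mathbf 1_{(0,h)},\qquad
P^{(j)}=\mu\,e_j-\delta_h\,e_{j-1}\quad(2\leq j\leq d),
\]
and $\pi_k=\delta_{(k-1)h}*\mu^{*(d-1-k)}$ for $1\leq k\leq d-1$. To a vector $R$ of $d$ measures on $[0,h]$ we associate the vector $B[R]$ with components
\[
B_k[R]=\pi_k*R_d\quad(k<d),\qquad B_d[R]=-\sum_{k<d}\pi_k*R_k .
\]
It depends linearly on $R$. Using $\pi_j*\mu=\pi_{j-1}*\delta_h$, we find
\begin{equation}\label{syz}
B[R]\cv R=0,\qquad B[R]\cv P^{(j)}=0\quad(2\leq j\leq d-1).
\end{equation}

From now on, $R$ denotes the sum of $P^{(d)}$ and of a function in $C_c^\infty(0,h)^d$. A measure $\delta_0+\delta_h+f$ with $f$ bounded is invertible in the convolution algebra of measures on $[0,X]$, and the total variation of its inverse is bounded in terms of $h,X,\norm f_\infty$. Indeed, $\delta_h+f$ has norm at most $1/2$ for the total variation weighted by $e^{-\lambda s}$, if $\lambda$ is large. In particular, $B_1[R]=\mu^{*(d-2)}*R_d$ is invertible, and we can define
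\begin{equation}\label{beta R}
\beta[R]=\beta_1*B_1[R]^{*(-1)}*B[R]\in L^\infty(0,X)^d .
\end{equation}
The first component of $\beta[R]$ is the given function $\beta_1$, and only the last component depends on $R$. In the smooth case, $\beta[R]$ is $C^\infty$ on $(-\infty,X]$.

\item
\emph{Solving the relaxed equation.}
We have $B_k[P^{(d)}]=\delta_{(k-1)h}*\mu^{*(d-k)}$ for $1\leq k\leq d$. So the atomic part of $B_k[R]$ is
\[
\delta_{(k-1)h}*(\delta_0+\delta_h)^{*(d-k)}=\sum_{j=1}^dG_{jk}\,\delta_{(j-1)h},
\]
where the matrix $G$ is triangular with unit diagonal. The remaining part $B^{\mathrm{reg}}[R]$ is a bounded function. Put $\tilde S=G^{-1}S$ and $K[R]F=B^{\mathrm{reg}}[R]\cv\tilde SF$. By Lemma~\ref{lem split},
\[
B[R]\cv\tilde SF=F+K[R]F\quad\text{on }[0,L].
\]
The operator $K[R]$ is an integral operator on $L^2(0,X)$, with kernel bounded by $C\norm{B^{\mathrm{reg}}[R]}_\infty$, and it maps $L^2(0,X)$ into $C^0([0,X])$. Since $\norm{B^{\mathrm{reg}}[P^{(d)}]}_\infty=O(\kappa)$, we can fix $\kappa>0$ so that $\Id+K[P^{(d)}]$ is invertible.

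Let $\mathcal A$ be the set of $1$-Lipschitz functions $[0,X]\to\R^d$ that vanish on $[0,h']$. It is compact in $C^0([0,X])^d$. When $\Id+K[R]$ is invertible and $A\in\mathcal A$, put
\[
F[R]A=-(\Id+K[R])^{-1}(B[R]\cv A),\qquad W[R]A=\tilde S\,F[R]A .
\]
These functions are continuous, they depend continuously on $A$, and
\begin{equation}\label{relaxed}
B[R]\cv(A+W[R]A)=0\quad\text{on }[0,L].
\end{equation}
On $[0,\sigma_0]$, by Lemma~\ref{lem split}, the function $F=F[R]A$ solves an equation $F+f*F=0$ with $f$ bounded. It therefore vanishes there, and $W[R]A$ is supported in $J_0$.

\item
\emph{Insertion of the profiles.}
Fix a continuous function $\rho$, positive in $(0,h'-h)$ and zero elsewhere, such that $\bar\rho:=\mu*\rho\leq1$. Then $\bar\rho$ is continuous, positive in $J$ and zero elsewhere, and $0\leq\delta_h*\rho\leq\bar\rho$. Let $\bar\Phi=\frac12\int_{-1}^1\Phi$. By \eqref{mean}, there is $\eta_0>0$ such that the closed ball of center $\bar\Phi$ and radius $2\eta_0$ lies in $\Omega(-1,1)$.

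Fix a sequence of $\R^d$-valued profiles
\[
g_n=\sum_{0<|j|\leq j_n}\chi_{n,j}(\sigma)e^{ij\theta},\qquad\chi_{n,j}\in C_c^\infty((0,h);\mathbb C^d),
\]
in which each term occurs infinitely often. We choose it uniformly dense among the continuous functions with compact support in $(0,h)\times\Tor$ and mean zero in $\theta$. Take real mollifiers $\zeta_n\in C_c^\infty(0,1/n)$ with $\sum_j\norm{\zeta_n*\chi_{n,j}-\chi_{n,j}}_\infty\leq1/n$.

Starting from $R^{(0)}=P^{(d)}$, we choose numbers $M_n\geq1$ and $N_n$ by induction, and we set
\[
V_n=g_n[N_n],\qquad
\gamma_n(\sigma)=\zeta_n(\sigma)\sum_{0<|j|\leq j_n}e^{ijN_n\sigma},\qquad
R^{(n)}=R^{(n-1)}+M_nV_n .
\]
We require that $\Id+K[R^{(n)}]$ be invertible and that
\begin{gather}
\sup_{A\in\mathcal A}\norm{W[R^{(n)}]A-W[R^{(n-1)}]A}_\infty\leq2^{-n},\label{C1}\\
\norm{\beta[R^{(n)}]-\beta[R^{(n-1)}]}_\infty\leq2^{-n},\label{C2}\\
M_n|\rho*V_n|\leq2^{-n}\eta_0\,\bar\rho,\qquad M_n\norm{\gamma_l*V_n}_\infty\leq2^{-n}\quad(l<n),\label{C3}\\
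\norm{M_n^{-1}\gamma_n*R^{(n)}-V_n}_\infty\leq3/n .\label{C4}
\end{gather}
In the smooth case, we require \eqref{C2} in the norm of $C^n([0,X])$.

Suppose that $R=R^{(n-1)}$ has been constructed. The bound $|\gamma_n|\leq2j_n\sup|\zeta_n|$ does not involve the frequency. So we can first fix $M_*\geq1$ such that $\norm{\gamma_n*R}_\infty\leq M_*/n$ for every choice of $N_n$.

For $N>0$, let $V=g_n[N]$, and let $K_V$ be the operator $F\mapsto B[V]\cv\tilde SF$. Then
\[
\Id+K[R+MV]=(\Id+K[R])\big(\Id+M(\Id+K[R])^{-1}K_V\big).
\]
The Hilbert--Schmidt norm of $K_V$ is bounded independently of $N$. Lemma~\ref{lem HS} thus gives $M=M(N)\in[M_*,2M_*]$ such that, with $R'=R+MV$, the operator $(\Id+K[R'])^{-1}$ is bounded on $L^2$ independently of $N$. The same is true on $C^0([0,X])$, because $(\Id+K)^{-1}=\Id-K(\Id+K)^{-1}$ and the kernel of $K[R']$ is bounded independently of $N$. We now check that the four conditions hold for $N_n=N$ large and $M_n=M(N)$.

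Subtracting the equations that define $F[R']A$ and $F[R]A$, we get
\[
(\Id+K[R'])\big(F[R']A-F[R]A\big)=-M\,B[V]\cv(A+W[R]A).
\]
The right-hand side is $M$ times a sum of convolutions of components of $V$ with functions in a fixed compact subset of $L^2(0,X)$. Lemma~\ref{lem osc}(i) gives \eqref{C1}.

Next, $\beta[R']\cv R'=\beta[R]\cv R=0$ by \eqref{syz}, and the two vectors $\beta[R']$, $\beta[R]$ differ only in their last component. Hence
\[
\beta_d[R']-\beta_d[R]=-M\,(R'_d)^{*(-1)}*(\beta[R]\cv V).
\]
The total variation of $(R_d')^{*(-1)}$ is bounded independently of $N$, so Lemma~\ref{lem osc}(i) gives \eqref{C2}. In the smooth case we apply the same argument to the derivatives, which all fall on $\beta[R]$.

The function $\rho*V$ is supported in a compact subset of $J$ that does not depend on $N$, and $\bar\rho$ has a positive minimum there. So \eqref{C3} also follows from Lemma~\ref{lem osc}(i). Finally, \eqref{C4} follows from Lemma~\ref{lem osc}(ii) and the choices of $\zeta_n$ and $M_*$.

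\item
\emph{Passage to the limit.}
Let $\beta=\lim\beta[R^{(n)}]$, and define $c_2,\dots,c_d$ by \eqref{def beta}. They are bounded, and they are $C^\infty$ in the smooth case. All the limits below are uniform.

For $A\in\mathcal A$, let $WA=\lim W[R^{(n)}]A$. This function is continuous, supported in $J_0$, and bounded independently of $A$. By \eqref{relaxed}, \eqref{beta R} and \eqref{ell beta},
\begin{equation}\label{null 1}
A+WA\ \text{ is null.}
\end{equation}
We extend $W$ by homogeneity to the multiples of elements of $\mathcal A$.

By \eqref{C3}, the function $f_\infty=\sum_nM_n\rho*V_n$ is continuous and $|f_\infty|\leq\eta_0\bar\rho$. By \eqref{syz},
\begin{equation}\label{null 2}
\rho*P^{(j)}\quad(2\leq j\leq d-1)\qquad\text{and}\qquad\rho*P^{(d)}+f_\infty\qquad\text{are null.}
\end{equation}

Likewise, $v_n=M_n^{-1}\lim_{l\to\infty}\gamma_n*R^{(l)}$ is null, continuous and supported in $[0,h+1/n]$. By \eqref{C3} and \eqref{C4},
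\[
\norm{v_n-g_n[N_n]}_\infty\leq3/n+2^{-n}.
\]
This gives the oscillation property. Indeed, let $I$ and $g$ be as in its definition. There is $s\in(0,h'-h)$ with $I\subset(s,s+h)$, and $g(\cdot+s,\cdot)$ is the uniform limit of a subsequence of $(g_n)$. Along this subsequence we take $v=v_n(\cdot-s)$ and $\vartheta(\sigma)=N_n(\sigma-s)$. For large $n$, the supports of these functions $v$ lie in a fixed compact subset of $J$.

\item
\emph{Construction of the control.}
Let $\varepsilon=\norm{y_1^0}_{C^{0,1}}\in(0,1]$; if $y_1^0=0$, take $u=0$. The function $A=\Phi(\alpha_0)$ belongs to $C\varepsilon\mathcal A$. Since $\bar\rho$ has a positive minimum on $J_0$, we have $|WA|\leq C_1\varepsilon\bar\rho$, with $C_1$ independent of the data.

The values of $WA$ need not lie in $\conv\Phi(\R)$, so we add a null function. For $0<r\leq1$, put
\[
w=WA+\sum_{j=2}^dr^j\bar\Phi_j\,\rho*P^{(j)}+r^d\bar\Phi_d\,f_\infty .
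\]
By \eqref{null 1} and \eqref{null 2}, $w+A$ is null. We have $\rho*P^{(j)}=\bar\rho\,e_j-(\delta_h*\rho)e_{j-1}$, $\bar\Phi_1=0$ and $|\bar\Phi_j|\leq1$. Therefore
\[
\big|D_r^{-1}w-\bar\rho\,\bar\Phi\big|\leq\big(C_1\varepsilon r^{-d}+dr+\eta_0\big)\bar\rho .
\]
Take $r=(2C_1\varepsilon/\eta_0)^{1/d}$, with $\varepsilon$ so small that $r\leq1$ and $dr\leq\eta_0/2$. At each point of $J$ we then have
\[
D_r^{-1}w\in\bar\rho\,\Omega(-1,1)\subset\Omega(-1,1).
\]
The inclusion holds because $0<\bar\rho\leq1$ and $0=\Phi(0)$ lies in the closure of the open convex set $\Omega(-1,1)$.

Thus $w\in\Omega(-r,r)$ in $J$. Proposition~\ref{prop CI} gives $\alpha_c$ with $|\alpha_c|\leq r$ such that $\Phi(\alpha_c)-w$ is null, and \eqref{goal} follows. By Lemma~\ref{lem red}, the corresponding control gives \eqref{final}. It satisfies $|u|\leq\max\{r,\varepsilon\}\leq C\varepsilon^{1/d}$.\qedhere
\end{enumerate}
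\end{proof}

\section{Continuous data and continuous controls}\label{sect cont}

The Lipschitz regularity of $y_1^0$ was used for the compactness in \eqref{C1}. With twice as many monomials, the relaxed equation can be solved by a formula that does not involve the inserted profiles.

\begin{proof}[Proof of Theorem~\ref{thm cont}]
We use Section~\ref{sect rel} with $\nu=2m$ and $\Phi(z)=(z,z^3,\dots,z^{4m-1})$. We split vectors of $\R^{2m}$ as $w=(w^-,w^+)$, with $w^\pm\in\R^m$. We define $\beta$ by
\begin{equation}\label{beta cont}
\beta\cv w=\beta_1*Ew^-+\tilde\beta*Ew^+,\qquad\tilde\beta=\sum_{n\geq1}\omega_n*\beta_1,
\end{equation}
where the functions $\omega_n\in L^\infty(0,X)$ are chosen below. The first component of $\beta$ is $\beta_1$, and $\tilde\beta$ vanishes in $(0,T_2-L)$.

\begin{enumerate}[1)]
\item
\emph{Choice of $\omega_n$.}
For each rational $s\in(0,h/3)$, take a countable uniformly dense set of $\R^{2m}$-valued profiles with coefficients in $C_c^\infty(2s,h'-s)$. List all the resulting pairs in a sequence $(s_n,g_n)$, in which each pair occurs infinitely often.

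For each of the indices $0<|j|\leq j_n$ of $g_n$, add the function
\[
\varepsilon_n(\sigma-s_n)_+(2s_n-\sigma)_+^3\,e_{m+1}
\]
to the corresponding coefficient. Choose $\varepsilon_n>0$ so small that the new profile $\tilde g_n$ satisfies $|\tilde g_n-g_n|\leq2^{-n}$. Let $\chi_j=(\chi_j^-,\chi_j^+)$ be its coefficients. The equation
\[
b_j*E\chi_j^+=-E\chi_j^-\quad\text{on }[0,\infty)
\]
has a unique locally bounded solution $b_j$. Indeed, $E\chi_j^-$ is smooth and vanishes on $[0,s_n]$, while the second derivative of $E\chi_j^+$ is the sum of $\varepsilon_ns_n^3\delta_{s_n}$ and of a bounded function supported in $[s_n,\infty)$. Two differentiations and a translation by $s_n$ therefore turn the equation into an equivalent Volterra equation of the second kind. By uniqueness, $b_{-j}=\overline{b_j}$.

For $N_n\in\frac{2\pi}h\N$, put
\[
\omega_n(\sigma)=\sum_jb_j(\sigma)e^{ijN_n\sigma},\qquad\tilde v_n=\tilde g_n[N_n].
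\]
The condition on $N_n$ ensures that $E\tilde v_n^\pm=\sum_j(E\chi_j^\pm)e^{ijN_n\cdot}$. By Lemma~\ref{lem osc}, we can choose the $N_n$ inductively so that the three quantities
\[
\norm{E\tilde v_n^-+\omega_n*E\tilde v_n^+}_\infty,\qquad
\sum_{l<n}\Big(\norm{\omega_l*E\tilde v_n^+}_\infty+\norm{\omega_n*E\tilde v_l^+}_\infty\Big),\qquad
\norm{\omega_n*\beta_1}_\infty
\]
are at most $2^{-n}$. In the smooth case, we use the norm of $C^n([0,X])$ in the last one. The series in \eqref{beta cont} then converges, and the coefficients have the stated regularity.

\item
\emph{The oscillation property.}
The function
\[
F_n=E\tilde v_n^-+\sum_{l\geq1}\omega_l*E\tilde v_n^+
\]
is continuous, vanishes on $[0,s_n]$, and satisfies $\norm{F_n}_\infty\leq3\cdot2^{-n}$. Put $v_n=\tilde v_n-(SF_n,0)$. Then $\beta\cv v_n=\beta_1*(F_n-ESF_n)$, so $v_n$ is null by Lemma~\ref{lem split} and \eqref{ell beta}. Moreover, $v_n$ is continuous, it is supported in a compact subset of $J$ that depends only on $s_n$, and $\norm{v_n-g_n[N_n]}_\infty\to0$. Every $g$ in the definition of the oscillation property is the uniform limit of a subsequence of $(g_n)$ along which $s_n$ is constant. This proves the property.

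\item
\emph{Construction of the control.}
Let $A=\Phi(\alpha_0)$ and $w=-(SEA^-,SEA^+)$. Since $A$ is continuous and vanishes on $[0,h']$, the function $w$ is continuous and supported in $J_0$. Also $\norm w_\infty\leq C\norm A_\infty$. We have $E(w^\pm+A^\pm)=0$ on $[0,L]$, so $w+A$ is null.

As $\Phi$ is odd, \eqref{mean} gives $0\in\Omega(-1,1)$. Hence $\Omega(-r_0,r_0)$ contains the ball of center $0$ and radius $c\min\{r_0,r_0^{4m-1}\}$, for some fixed $c>0$. Choose $r_0$ so that this ball contains the values of $w$. This can be done with $r_0\to0$ as $\norm{y_1^0}_{L^\infty}\to0$.

Apply Proposition~\ref{prop CI} with a continuous function $r:J\to(0,r_0]$ that equals $r_0$ on $J_0$ and tends to zero at both ends of $J$. We get a solution $\alpha_c$ of \eqref{goal} that is continuous on $[0,h']$ and vanishes at $0$ and $h'$. The control of Lemma~\ref{lem red} is then continuous on $[0,T]$. It satisfies $u(0)=\alpha_0(H)=y_1^0(1)$ and $|u|\leq\max\{r_0,\norm{y_1^0}_{L^\infty}\}$.\qedhere
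\end{enumerate}
\end{proof}

\section{Extensions and open problems}\label{sect ext}

Under additional assumptions, the lower bound \eqref{lin time} does extend to \eqref{syst}, whatever the degree.

\begin{proposition}\label{prop rigid}
Assume that \eqref{syst} is locally null controllable in time $T$. Then \eqref{lin time} holds in each of the following cases:
\begin{enumerate}[(i)]
\item $c_1,\dots,c_d$ are Lipschitz near $x=0$, and $c_1(0)\neq0$;
\item for small data with $y_2^0=0$, the controls can be chosen with $\norm u_{L^\infty}\leq C\norm{y_1^0}_{C^{0,1}}$.
\end{enumerate}
\end{proposition}

\begin{proof}
By Lemma~\ref{lem red}, $T\geq\Topt$. Suppose that $H<L$, and let $\alpha_\varepsilon$ solve \eqref{conv eq} for the constant datum $y_1^0=\varepsilon$. Thus $\alpha_\varepsilon=\varepsilon$ in $(H,T)$.

In case (i), the $\beta_k$ are Lipschitz on some interval $[0,\eta]$, and $\beta_1(0)\neq0$. We may take $\alpha_\varepsilon$ as small as we wish in $L^\infty$. If $\alpha_\varepsilon=0$ in $(0,\tau_0)$ for some $\tau_0\geq0$, differentiating \eqref{conv eq} gives $|\alpha_\varepsilon(\tau)|\leq C\int_{\tau_0}^\tau|\alpha_\varepsilon|$ for a.e.\ $\tau\in(\tau_0,\min\{\tau_0+\eta,T_2\})$. By Gronwall's lemma and induction, $\alpha_\varepsilon=0$ in $(0,T_2)$. This is impossible, since $H<T_2$.

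In case (ii), $\alpha_\varepsilon/\varepsilon$ has a weak-$*$ limit point $\alpha$ as $\varepsilon\to0$. It satisfies $\beta_1*\alpha=0$ in $(0,T_2)$ and $\alpha=1$ in $(H,T)$. This contradicts Theorem~\ref{TT}.
\end{proof}

Three questions remain open.
\begin{enumerate}[1)]
\item
When $T_1+L/d\geq T_2$, Theorem~\ref{main thm} does not decide whether some coupling of degree $d$ gives local null controllability at the time $T_1+L/d$ itself.
\item
Our controls are obtained by superposing infinitely many oscillations, and we have no estimate on their modulus of continuity. We do not know whether a polynomial coupling can beat \eqref{lin time} with $C^1$ controls.
\item
The linear result of \cite{HO21} allows a term $b(x)y_2$ in the first equation. Our proofs use that $y_1$ is independent of $y_2$, and we do not know the dependence on the degree when $b\neq0$.
\end{enumerate}

\end{document}
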